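# A Maximum Principle for State-Constrained Optimal-Control Problems with Stable, Non-Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is proved for problems with endpoint and state constraints whose dynamics need not be Lipschitz, or even continuous, in the state. For each control value the dynamics are given by a bounded, upper semicontinuous, convex-valued multifunction, for instance a continuous vector field. The Lipschitz hypothesis is replaced by a stability estimate: an error of uniform size $e$ in the state argument of the dynamics displaces trajectories by at most $Le$. The costate has bounded variation, and the standard nonsmooth maximum principle is a special case. The estimate is verified under a strengthened one-sided Lipschitz condition, and for systems of monotone nonlinearities that are of gradient type or diagonally dominant. The theorem becomes false if $Le$ is replaced by any $\omega(e)$ with $\omega(e)/e\to\infty$ as $e\to0$.

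## 1. INTRODUCTION

In [26] Vinter and Pappas obtain a maximum principle for control problems with constraints

$$\dot x(t)=f(t,x(t),u(t)),\qquad g(t,x(t))\le 0,$$

when the data are Lipschitz continuous in $x$. They penalize the state constraint, apply Ekeland's principle and Clarke's theorem [6], and pass to the limit. Their well-posedness hypothesis on the penalized problems is known to be unnecessary, and their multipliers have since been sharpened; see [7] and [25, Theorem 9.3.1].

Lipschitz continuity of $f$ has remained a hypothesis of these theorems. It excludes dry friction, relays, and laws such as $\dot x=u-\sqrt x$ or $\dot x=x^{\alpha}-u$, $0<\alpha<1$, which become singular on the boundary of the natural constraint $x\ge0$. Our purpose is to replace it by one of its consequences:

> If $\dot x=f(t,y,u)$, then there is a solution of $\dot{\tilde x}=f(t,\tilde x,u)$ with $\|\tilde x-x\|_\infty\le L\|x-y\|_\infty$. (1.1)

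A linear computation shows why (1.1) is relevant. If $\dot x=A(t)y$, $\dot{\tilde x}=A(t)\tilde x$, $\tilde x(0)=x(0)$ and $\dot p=-A(t)^Tp$, then

$$p(1)\cdot(x(1)-\tilde x(1))=\int_0^1\dot p\cdot(x-y)\,dt .$$

So the estimate controls the total variation of the costate, however large $A$ may be. Costates of bounded variation are already required by the state constraint.

In the nonlinear case we treat $y$ as a new control. Estimate (1.1) makes a multiple of $\|x-y\|_\infty$ an exact penalty. We approximate this penalty by $L^r$ norms and let $r\to\infty$. In the limit the costate acquires a singular part generated by the dynamics, which we describe on a stretched time scale.

Several lines of work are close to ours.

* Ioffe's maximum principle [15], and the conditions of Vinter and Zheng [27] for differential inclusions, retain weak Lipschitz-type hypotheses.
* Sussmann [24] allows very irregular vector fields, but requires a generalized derivative of the reference field, integrably bounded along the optimal trajectory. Such a derivative does not exist in Example 7.1. Neither his theorem nor ours contains the other.
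* Discontinuous costates are known for particular discontinuous systems, among them sweeping processes [3, 5, 9, 21] and systems with a given sequence of sliding modes [22]. They also arise from irregular mixed constraints [10], where the additional measure is counted in the nontriviality condition.
* Mordukhovich and Tian [20] obtain necessary conditions for discrete approximations of one-sided Lipschitz systems, and leave the continuous-time problem for further research. Proposition 7.2 shows that conditions of the form proved here can fail for such systems.

To our knowledge, it is new that (1.1) can take the place of Lipschitz continuity. Several of the tools are borrowed. The separation of $x$ from $y$ is the decoupling method of Clarke [8] and of Ioffe and Rockafellar [16]. The stretching of time is the graph completion of Bressan and Rampazzo [4]. Estimates like (1.1) are familiar for the Skorokhod problem and for hysteresis operators [11, 14, 18, 19], and Section 6 adapts arguments from that literature.

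## 2. NOTATION, ETC.

An *arc* is an absolutely continuous function on $[0,1]$, and $[x]=(x(0),x(1))$. We write $\mathbb B$ for the closed Euclidean unit ball, $|E|$ for Lebesgue measure, and $1_E$ for an indicator function. Sets and functions involving $t$ and other variables are called *measurable* if they are measurable for the product of the Lebesgue and Borel $\sigma$-algebras.

The limiting normal cone and subdifferential are $N_E$ and $\partial$. We use their closure properties, the sum and maximum rules, and the following facts [23, 25].

* If a Lipschitz function $\phi$ has a local minimum over a closed set $E$ at $z$, then $0\in\partial\phi(z)+N_E(z)$.
* If $z\notin E$, each subgradient of the distance function $d_E$ at $z$ is a unit normal to $E$ at a point nearest to $z$.
* If $f$ is Lipschitz, then $(\xi,p)$ is normal to its graph at $(x,f(x))$ if and only if $\xi\in\partial(-p\cdot f)(x)$. For Lipschitz $\phi$, the set $\operatorname{co}\partial\phi=-\operatorname{co}\partial(-\phi)$ is Clarke's generalized gradient.

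Ekeland's principle [12] is used in the following form. Suppose that $z_0$ minimizes a continuous function $J$ on a complete metric space to within $\theta^2$. Then some $z_1$ satisfies $\operatorname{dist}(z_1,z_0)\le\theta$ and $J(z_1)\le J(z_0)$, and minimizes $J+\theta\operatorname{dist}(\cdot,z_1)$.

## 3. A MAXIMUM PRINCIPLE

A *control* is a measurable function with $u(t)\in U(t)\subset\mathbb R^m$ a.e. A *trajectory* for $u$ is an arc in $\mathbb R^n$ such that

$$\dot x(t)\in F(t,x(t),u(t))\quad\text{a.e.}$$

The main cases are $F=\{f\}$ with $f$ continuous in $x$, and the Filippov regularization [13] of a discontinuous $f$. We consider

$$(P)\qquad \min\{\ell([x]):\ [x]\in C,\ \ g(t,x(t))\le0\text{ for }t\in I\},$$

the minimum being taken over controls and corresponding trajectories. Pairs satisfying the constraints are *admissible*.

Fix an admissible pair $(\bar u,\bar x)$ and $R>0$, and put $X(t)=\bar x(t)+R\mathbb B$.

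**(A1)** The sets $C$ and $I\subset[0,1]$ are closed, and $g$ is upper semicontinuous. For some $K\ge1$, $\ell$ is $K$-Lipschitz on $X(0)\times X(1)$ and $g(t,\cdot)$ is $K$-Lipschitz on $X(t)$.

**(A2)** The graph of $U$, and the graph of $F$ over $x\in X(t)$, are measurable. For $u\in U(t)$, the multifunction $F(t,\cdot,u)$ on $X(t)$ has closed graph and nonempty convex values contained in $\kappa(t,u)\mathbb B$. Here $\kappa\ge1$ is measurable and $\bar\kappa=\kappa(\cdot,\bar u(\cdot))$ is integrable.

No convexity is required of the union of the sets $F(t,x,u)$ over $u$. We compare controls by the metric

$$d(u,u')=\int_0^1\chi(t,u(t),u'(t))\,dt,\qquad \chi(t,u,u')=1_{\{u\ne u'\}}\big(\kappa(t,u)+\kappa(t,u')\big).$$

The stability hypothesis is the following.

**(A3)** There are $L\ge1$ and $\delta>0$ with this property. Let a control $u$, an arc $x$ and a measurable function $y$ satisfy
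$$\dot x(t)\in F(t,y(t),u(t))\ \text{ a.e.},\qquad \max\{d(u,\bar u),\ \|x-\bar x\|_\infty,\ \|y-\bar x\|_\infty\}\le\delta .$$
Then $u$ has a trajectory $\tilde x$ with $\|\tilde x-x\|_\infty\le L\|x-y\|_\infty$.

Trajectories need not be unique, and $\tilde x(0)$ may differ from $x(0)$. One further hypothesis is optional. It serves only to sharpen the conclusion where $F$ is multivalued.

**(A4)** If $x_i$ is a trajectory for $u_i$, $d(u_i,\bar u)\to0$ and $\|x_i-\bar x\|_\infty\to0$, then $\dot x_i\to\dot{\bar x}$ in $L^1$.

We call $(\bar u,\bar x)$ a *local solution* if it is optimal among admissible pairs for which $d(u,\bar u)+\|x-\bar x\|_\infty$ is sufficiently small.

Three multifunctions appear in the theorem. Let $N(t,y,w,u)$ be the normal cone to the graph of $F(t,\cdot,u)$ at $(y,w)$. Given sets $W(t)\subset F(t,\bar x(t),\bar u(t))$, define

$$\Lambda(t,p)=\{\xi:\ (\xi,p)\in N(t,\bar x(t),w,\bar u(t))\text{ for some }w\in W(t)\}.$$

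Let $\Lambda^\infty(t,p)$ be the convex cone generated by $0$ and all limits of $\xi_i/|\xi_i|$, where

$$(\xi_i,p_i)\in N(t_i,y_i,w_i,u_i),\quad u_i\in U(t_i),\quad (t_i,y_i,p_i)\to(t,\bar x(t),p),\quad \frac{|\xi_i|}{\kappa(t_i,u_i)}\to\infty .$$

Finally, following Clarke [7], put

$$\partial_x^>g(t)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\operatorname{co}\partial_xg(t_i,y_i),\ t_i\in I,\ g(t_i,y_i)>0,\ (t_i,y_i)\to(t,\bar x(t))\}.$$

**Theorem 3.1.** *Let $(\bar u,\bar x)$ be a local solution of $(P)$, assume* (A1)–(A3), *and put $W(t)=F(t,\bar x(t),\bar u(t))$. Then there exist $\lambda\ge0$, a nondecreasing Lipschitz map $\tau$ of $[0,1]$ onto itself, an integrable function $\xi$, bounded measurable functions $\zeta$, $\gamma$ and $\mu\ge0$, and an arc*

$$P(s)=P(0)+\int_0^{\tau(s)}\xi(t)\,dt+\int_0^s\big(\zeta(s')+\mu(s')\gamma(s')\big)\,ds' \tag{3.1}$$

*for which the following hold, with $p(t)=P(\min\tau^{-1}(t))$.*

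(i) $\lambda+\int_0^1\mu\,ds+|P(0)|+|P(1)|>0$.

(ii) *For a.e. $t$ and a.e. $s$,*
$$\xi(t)\in\operatorname{co}\Lambda(t,p(t)),\qquad \zeta(s)\in\Lambda^\infty(\tau(s),P(s)),\qquad \gamma(s)\in\partial_x^>g(\tau(s))\ \text{ if }\mu(s)>0 .$$

(iii) $(P(0),-P(1))\in\lambda\,\partial\ell([\bar x])+N_C([\bar x])$.

(iv) *For a.e. $t$ there are $w\in W(t)$ and a sequence $(y_i,w_i)\to(\bar x(t),w)$, with $w_i\in F(t,y_i,\bar u(t))$, such that*
$$\limsup_{i\to\infty}\ \max_{v\in F(t,y_i,u)}p(t)\cdot v\ \le\ p(t)\cdot w\ \le\ p(t)\cdot\dot{\bar x}(t)\qquad\text{for all }u\in U(t).$$

*If* (A4) *also holds, the same is true with $W(t)=\{\dot{\bar x}(t)\}$.*

The costate $p$ has bounded variation. It can jump only at times over which $\tau$ is constant, and $P$ traces the path of the jump. The state-constraint measure $\nu$ is the image of $\mu\,ds$ under $\tau$. It is supported in $\{t\in I:g(t,\bar x(t))=0\}$. Neither $\xi$ nor $\zeta$ is counted in (i). As in the Lipschitz theory, the multipliers may degenerate at a fixed endpoint, now also when that endpoint is a singular point of $F$.

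Suppose that $F(t,x,u)=f(t,x,u)+G(t,x)$, with $f$ continuous in $x$. Taking $v=w_i+f(t,y_i,u)-f(t,y_i,\bar u(t))$ in (iv) gives the usual condition

$$p(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in U(t)}p(t)\cdot f(t,\bar x(t),u). \tag{3.2}$$

An integral cost is handled by appending a state with $\dot x_0=l(t,x,u)$. This preserves each of (A2)–(A4), with $\kappa$ doubled, if $l$ is measurable, bounded by $\kappa$, and $\kappa$-Lipschitz in $x$.

Let us recover the Lipschitz case. Suppose that $F=\{f\}$, where $f$ is measurable and $f(t,\cdot,u)$ has a measurable Lipschitz constant $k(t,u)$ on $X(t)$, with $k(\cdot,\bar u(\cdot))$ integrable. Take

$$\kappa=1+(1+R)k+|f(t,\bar x(t),u)|.$$

Gronwall's inequality gives (A3), and every $W^{1,1}$ local minimizer is a local solution. Normals satisfy $|\xi|\le\kappa|p|$, so $\Lambda^\infty=\{0\}$. After $\gamma$ is averaged over the level sets of $\tau$, (3.1) and (ii) become

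$$-dp\in\operatorname{co}\partial_x(p\cdot f)\,dt-\partial_x^>g\,d\nu .$$

Together with (i), (iii) and (3.2), this is [25, Theorem 9.3.1], the current form of the theorem of [26].

## 4. PRELIMINARY LEMMAS

The first lemma is the free-endpoint case of the nonsmooth maximum principle [6], in the form of [25, Theorem 6.2.1].

**Lemma 4.1.** *Consider minimization of $\phi([z])$ subject to $\dot z=h(t,z,v)$, $v(t)\in\Omega(t)$ and $z(0)\in C_0$, with $C_0$ closed. Let $(v,z)$ be optimal among pairs whose trajectories are uniformly near $z$. Suppose that $\phi$ is Lipschitz near $[z]$, that $h$ and the graph of $\Omega$ are measurable, and that $h$ is Lipschitz in the state on a tube about $z$, with an integrable constant independent of the control. Then some arc $p$ satisfies*

$$-\dot p\in\operatorname{co}\partial_z(p\cdot h)\ \text{ a.e.},\qquad (p(0),-p(1))\in\partial\phi([z])+N_{C_0}(z(0))\times\{0\},$$

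*and $v(t)$ maximizes $p(t)\cdot h(t,z(t),\cdot)$ over $\Omega(t)$ for a.e. $t$.*

The next two lemmas are known compactness results.

**Lemma 4.2** (Artstein [1]). *If $\phi_i\to\phi$ weakly in $L^1([0,1];\mathbb R^k)$, then for a.e. $t$ the point $\phi(t)$ is a convex combination of cluster points of $\{\phi_i(t)\}$.*

**Lemma 4.3.** *Let $\phi_i\ge0$ be bounded in $L^1$. Along a subsequence there are $c_i\to\infty$, with $c_i\le\sqrt i$, such that the functions $\min\{\phi_i,c_i\bar\kappa\}$ are uniformly integrable.*

*Proof.* Arrange that $a_k=\lim_i\int\min\{\phi_i,k\bar\kappa\}$ exists for each integer $k$, and put $a=\sup_ka_k$. If $c_i\to\infty$ slowly enough, then $\int\min\{\phi_i,c_i\bar\kappa\}\to a$. Hence
$$\int(\min\{\phi_i,c_i\bar\kappa\}-k\bar\kappa)^+\to a-a_k,$$
and this is small for large $k$. ∎

We now replace the state constraint by finitely many integral constraints. For integers $i>1/R$, define

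$$\mathcal X_i=\{\text{arcs }x:\ \|x-\bar x\|_\infty\le R,\ |\dot x|\le i\bar\kappa\text{ a.e.}\},$$
$$Z_i=\{(t,\gamma):\ t\in I,\ \gamma\in\operatorname{co}\partial_xg(t,y)\text{ for some }y\text{ with }|y-\bar x(t)|\le1/i,\ g(t,y)>0\}.$$

The set $\mathcal X_i$ is compact in the uniform norm. The uniform and $L^1$ topologies therefore agree on it.

**Lemma 4.4.** *Given $i$ and $\varepsilon>0$, there are finitely many points $(t_k,\gamma_k)\in Z_i$, possibly none, and intervals $I_k\ni t_k$ with $0<|I_k|\le1/i$, having the following property. Put*

$$g_k(x)=\frac1{|I_k|}\int_{I_k}\gamma_k\cdot(x-\bar x)\,dt .$$

*If $x\in\mathcal X_i$, $\|x-\bar x\|_\infty\le1/i$ and $g_k(x)\le-\varepsilon$ for every $k$, then $x$ satisfies the state constraint.*

*Proof.* The functions $(t,\gamma)\mapsto\gamma\cdot(x(t)-\bar x(t))$, $x\in\mathcal X_i$, are equicontinuous on $[0,1]\times K\mathbb B$. Choose $\eta\le1/(2i)$ so that they vary by less than $\varepsilon$ over distances $2\eta$. Let $\{(t_k,\gamma_k)\}$ be a finite $\eta$-net in $Z_i$, and put $I_k=[0,1]\cap[t_k-\eta,t_k+\eta]$.

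Suppose that $g(t,x(t))>0$ for some $t\in I$. On the segment from $\bar x(t)$ to $x(t)$, take the last point at which $g(t,\cdot)\le0$. Lebourg's mean value theorem [7], applied to the rest of the segment, gives $(t,\gamma)\in Z_i$ with $\gamma\cdot(x(t)-\bar x(t))>0$. For a point of the net within $\eta$ of $(t,\gamma)$, we obtain $g_k(x)>-\varepsilon$. ∎

## 5. PROOF OF THEOREM 3.1

Reduce $\delta$ so that $\delta\le1$, $(1+2L)\delta\le R$, and $(\bar u,\bar x)$ is optimal among admissible pairs with $d(u,\bar u)+\|x-\bar x\|_\infty\le\delta$. Fix an integer $i>4/\delta$, and put

$$U_i(t)=\{u\in U(t):\kappa(t,u)\le i\bar\kappa(t)\},\qquad M=6KL .$$

### Removal of the Constraints

Choose $\varepsilon\in(0,i^{-2}]$ so small that $x\in\mathcal X_i$ and $\|x-\bar x\|_1\le\sqrt\varepsilon$ imply $\|x-\bar x\|_\infty\le1/i$. With the functionals of Lemma 4.4, define

$$\Phi(x)=\max\Big\{\ell([x])-\ell([\bar x])+\varepsilon,\ \ d_C([x]),\ \ \max_kg_k(x)+\varepsilon\Big\}.$$

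Then $\Phi\ge0$, $\Phi(\bar x)=\varepsilon$, and $\Phi$ is $2K$-Lipschitz in the uniform norm.

Let $\mathcal V$ consist of the pairs $(u,x)$ in which $u(t)\in U_i(t)$ a.e. and $x\in\mathcal X_i$ is a trajectory for $u$. Give it the metric $d(u,u')+\|x-x'\|_1$.

This space is complete. Along a subsequence of a Cauchy sequence, the controls are eventually constant at a.e. $t$, the arcs converge uniformly, and their derivatives converge weakly. By Lemma 4.2 and (A2), the limit arc is a trajectory for the limit control.

Ekeland's principle gives $(u^*,x^*)\in\mathcal V$ which minimizes

$$J(u,x)=\Phi(x)+\sqrt\varepsilon\,\big(d(u,u^*)+\|x-x^*\|_1\big)$$

over $\mathcal V$, and satisfies $d(u^*,\bar u)\le1/i$ and $\|x^*-\bar x\|_\infty\le1/i$. Moreover,

$$\Phi(x^*)>0. \tag{5.1}$$

Otherwise $(u^*,x^*)$ would be admissible by Lemma 4.4, and would have lower cost than $(\bar u,\bar x)$.

### Decoupling of the Dynamics

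Let $\mathcal W$ consist of the triples $(u,y,x)$, with $u$ a control, $y$ measurable and $x$ an arc, such that

$$u(t)\in U_i(t),\quad \dot x(t)\in F(t,y(t),u(t))\ \text{ a.e.},$$
$$d(u,\bar u)\le\delta,\qquad\|y-\bar x\|_\infty\le\delta,\qquad\|x-\bar x\|_\infty\le\delta/2 .$$

By the closed graph hypothesis, $\mathcal W$ is complete in the metric

$$\Delta=d(u,u')+\|y-y'\|_1+|x(0)-x'(0)|+\|\dot x-\dot x'\|_1 .$$

For $r\ge2$, put

$$\Pi_r(y,x)=\Big(r^{-r}+\int_0^1|x-y|^r\,dt\Big)^{1/r},\qquad \eta_r=\sup_{|E|\le2^{-r}}2i\int_E\bar\kappa\,dt .$$

Then $\eta_r\to0$. We claim that, once $\eta_r\le\delta/2$,

$$J(u^*,x^*)\le J(u,x)+M\Pi_r(y,x)+3K(L+1)\eta_r\qquad\text{on }\mathcal W. \tag{5.2}$$

The set $E=\{t:|x-y|>2\Pi_r\}$ has measure at most $2^{-r}$. On $E$, replace $y$ by $x$, and replace $\dot x$ by a measurable selection of $F(t,x(t),u(t))$. Keeping $x(0)$ fixed, we obtain $y'$ and an arc $x'$ with

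$$\dot x'\in F(t,y',u),\qquad\|x'-x\|_\infty\le\eta_r,\qquad\|x'-y'\|_\infty\le2\Pi_r+\eta_r .$$

Hypothesis (A3) applies to $(u,y',x')$. It gives a trajectory $\tilde x$ for $u$ with

$$\|\tilde x-\bar x\|_\infty\le(1+2L)\delta\le R,\qquad\|\tilde x-x\|_\infty\le2L\Pi_r+(L+1)\eta_r .$$

Thus $(u,\tilde x)\in\mathcal V$, and so $J(u^*,x^*)\le J(u,\tilde x)$. Since $J(u,\cdot)$ is $3K$-Lipschitz, (5.2) follows.

Choose $\theta\in(0,i^{-2}]$ with $2K\theta<\Phi(x^*)$. We have $\Pi_r(x^*,x^*)=1/r$. So by (5.2) we can fix $r\ge2i^2$ such that $(u^*,x^*,x^*)$ minimizes $J+M\Pi_r$ on $\mathcal W$ to within $\theta^2$. A second application of Ekeland's principle gives $(u_i,y_i,x_i)$, within $\theta$ of $(u^*,x^*,x^*)$, which minimizes

$$J+M\Pi_r+\theta\Delta\big(\cdot,(u_i,y_i,x_i)\big). \tag{5.3}$$

Write $\pi_i=\Pi_r(y_i,x_i)$. The value of $J+M\Pi_r$ has not increased, so

$$M\pi_i\le M/r+\Phi(x^*)-\Phi(x_i)\le M/r+2K\theta.$$

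Consequently,

$$\Phi(x_i)>0,\qquad\pi_i\le i^{-2},\qquad d(u_i,\bar u)\le2/i,\qquad\|x_i-\bar x\|_\infty\le2/i . \tag{5.4}$$

Regard (5.3) as a control problem with dynamics $\dot x=w$ and control $(u,y,w)$, subject to

$$u\in U_i(t),\qquad |y-\bar x(t)|\le\delta,\qquad w\in F(t,y,u).$$

Append states, starting at zero, which accumulate the $g_k$, the integral of $|x-y|^r$, the sum of the remaining integral terms of (5.3), and $d(u,\bar u)$. By (5.4), the constraints on $d(u,\bar u)$ and $\|x-\bar x\|_\infty$ are inactive. Lemma 4.1 therefore applies. The appended states have constant costates, which are determined by the transversality condition and the maximum rule.

We obtain an arc $p_i$ and nonnegative numbers $\lambda_i,\rho_i,\alpha_k$, with sum $1$, having the following properties. Define

$$\xi_i=M\pi_i^{1-r}|x_i-y_i|^{r-2}(x_i-y_i),\qquad \mu_i=\sum_k\frac{\alpha_k1_{I_k}}{|I_k|},\qquad G_i=\sum_k\frac{\alpha_k1_{I_k}}{|I_k|}\gamma_k .$$

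Then

$$|\dot p_i-\xi_i-G_i|\le1/i\quad\text{a.e.}, \tag{5.5}$$
$$(p_i(0),-p_i(1))\in\lambda_i\partial\ell([x_i])+\rho_i\partial d_C([x_i])+i^{-1}\mathbb B . \tag{5.6}$$

Because $\Phi(x_i)>0$, we can have $\rho_i>0$ only if $[x_i]\notin C$. Furthermore, for a.e. $t$ the point $(u_i,y_i,\dot x_i)(t)$ maximizes

$$p_i\cdot w-\frac Mr\pi_i^{1-r}|x_i-y|^r-\sqrt\varepsilon\,\chi(t,u,u^*)-\theta\big(\chi(t,u,u_i)+|y-y_i|+|w-\dot x_i|\big) \tag{5.7}$$

over the control set.

Let $B_i=\{t:|x_i-y_i|>1/i\}$. Hölder's inequality, the bound $\int|\xi_i||x_i-y_i|\le M\pi_i$ and (5.4) give

$$\int_0^1|\xi_i|\le M,\qquad\int_{B_i}|\xi_i|\le M/i,\qquad|B_i|\le i^{-2}. \tag{5.8}$$

Outside $B_i$ we have $|y_i-\bar x|\le3/i<\delta$. Fixing $u=u_i(t)$ in (5.7) therefore yields

$$\operatorname{dist}\big((\xi_i,p_i),\ N(t,y_i,\dot x_i,u_i)\big)\le2\theta\le1/i\qquad\text{for a.e. }t\notin B_i. \tag{5.9}$$

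Fixing $y=y_i(t)$ instead, we find that for a.e. $t$, all $u\in U_i(t)$ and all $v\in F(t,y_i,u)$,

$$p_i\cdot v\le p_i\cdot\dot x_i+\frac2i\big(\kappa(t,u)+\kappa(t,u_i)\big). \tag{5.10}$$

### Passage to the Limit

We now let $i\to\infty$, extracting subsequences without relabelling. Apply Lemma 4.3 to $|\xi_i|$, and put

$$S_i=\{t\notin B_i:\ |\xi_i|>c_i\kappa(t,u_i)\},\qquad\xi_i^0=\dot p_i-1_{S_i}\xi_i-G_i .$$

Then $|S_i|\le M/c_i\to0$. By (5.5),

$$|\xi_i^0|\le\min\{|\xi_i|,c_i\bar\kappa\}+\big[\,1/i+1_{B_i}|\xi_i|+c_i\chi(t,u_i,\bar u)\,\big].$$

The bracket tends to zero in $L^1$, by (5.4) and (5.8). Hence $\{\xi_i^0\}$ is uniformly integrable, and we may assume that $\xi_i^0\to\xi$ weakly in $L^1$.

We may also assume that the measures of $B_i$, $S_i$ and $\{u_i\ne\bar u\}$ are summable. Thus, for a.e. $t$,

$$t\notin B_i\cup S_i\quad\text{and}\quad u_i(t)=\bar u(t)\qquad\text{for all large }i. \tag{5.11}$$

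In particular $y_i(t)\to\bar x(t)$, and every cluster point of $\dot x_i(t)$ lies in $F(t,\bar x(t),\bar u(t))$. The $\dot x_i$ are uniformly integrable by (5.4), so $\dot x_i\to\dot{\bar x}$ weakly in $L^1$. Under (A4), the derivatives of the trajectories $x^*$ converge in $L^1$ to $\dot{\bar x}$. So do the $\dot x_i$, and we then arrange convergence a.e. In either case,

$$\text{the cluster points of }\dot x_i(t)\text{ lie in }W(t)\quad\text{for a.e. }t. \tag{5.12}$$

We next stretch time. Put

$$\sigma_i=1+1_{S_i}|\xi_i|+\mu_i,\qquad T_i=\int_0^1\sigma_i\,dt\le M+2,$$

and let $\tau_i$ be the inverse of $t\mapsto T_i^{-1}\int_0^t\sigma_i$. Both $\tau_i$ and its inverse are absolutely continuous, and $\tau_i'=T_i/\sigma_i(\tau_i)$. The functions

$$\tau_i',\qquad\hat\zeta_i=(1_{S_i}\xi_i)(\tau_i)\,\tau_i',\qquad\hat\mu_i=\mu_i(\tau_i)\,\tau_i',\qquad\hat G_i=G_i(\tau_i)\,\tau_i'$$

are uniformly bounded. We may assume that $\tau_i\to\tau$ uniformly, and that $(\hat\zeta_i,\hat\mu_i,\hat G_i)\to(\zeta,\mu,G)$ weakly\* in $L^\infty$. By (5.6), we may also assume that $p_i(0)$, $\lambda_i$ and $\rho_i$ converge. Call the last two limits $\lambda$ and $\rho$.

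The arcs

$$P_i(s)=p_i(\tau_i(s))=p_i(0)+\int_0^{\tau_i(s)}\xi_i^0\,dt+\int_0^s(\hat\zeta_i+\hat G_i)\,ds'$$

now converge uniformly to a function $P$ of the form (3.1), with $G$ in place of $\mu\gamma$. It is an arc because $\tau$ is monotone and Lipschitz.

For all but countably many $t$, the set $\tau^{-1}(t)$ is a single point $s$. For such $t$ we have $\tau_i^{-1}(t)\to s$, and therefore $p_i(t)\to p(t)$.

*Condition* (ii). By (5.5), (5.9), (5.11), (5.12) and the closure property of normal cones, every cluster point of $\xi_i^0(t)$ lies in $\Lambda(t,p(t))$, for a.e. $t$. Lemma 4.2 gives $\xi(t)\in\operatorname{co}\Lambda(t,p(t))$.

For a.e. $s$, the relation (5.9) is available at $t_i=\tau_i(s)$ whenever $t_i\notin B_i$. Suppose that a subsequence of $\hat\zeta_i(s)$ has a nonzero limit. Then $t_i\in S_i$ for large $i$, so that

$$|\xi_i(t_i)|/\kappa(t_i,u_i(t_i))\to\infty,\qquad(t_i,y_i(t_i),p_i(t_i))\to(\tau(s),\bar x(\tau(s)),P(s)).$$

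By (5.9), the limit belongs to $\Lambda^\infty(\tau(s),P(s))$. This cone is convex and contains $0$, so it contains $\zeta(s)$ by Lemma 4.2.

The vector $\hat G_i(s)$ is $\hat\mu_i(s)$ times a convex combination of vectors $\gamma'$ with $(t',\gamma')\in Z_i$ and $|t'-\tau_i(s)|\le1/i$. By Carathéodory's theorem, every cluster point of $(\hat\mu_i(s),\hat G_i(s))$ lies in the convex cone

$$\{(0,0)\}\cup\{(a,a\gamma'):\ a>0,\ \gamma'\in\partial_x^>g(\tau(s))\}.$$

By Lemma 4.2, so does $(\mu(s),G(s))$. Put $\gamma=G/\mu$ where $\mu>0$, and $\gamma=0$ elsewhere. This completes (3.1) and (ii).

*Conditions* (i) *and* (iii). From (5.6),

$$(P(0),-P(1))\in\lambda\,\partial\ell([\bar x])+\rho\,n_0,$$

where $n_0\in N_C([\bar x])$, and $|n_0|=1$ if $\rho>0$. This proves (iii). Since $\int\hat\mu_i=1-\lambda_i-\rho_i$, we have $\lambda+\rho+\int\mu=1$. If $\lambda$ and $\int\mu$ both vanish, then $|(P(0),P(1))|=1$. This proves (i).

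*Condition* (iv). By Lemma 4.2, for a.e. $t$ some cluster point $w$ of $\dot x_i(t)$ satisfies $p(t)\cdot w\le p(t)\cdot\dot{\bar x}(t)$. It lies in $W(t)$ by (5.12). Take the corresponding subsequence of $(y_i(t),\dot x_i(t))$. Each $u\in U(t)$ belongs to $U_i(t)$ for large $i$. Hence (iv) follows from (5.10), (5.11) and $p_i(t)\to p(t)$. ∎

## 6. DIRECTLY VERIFIABLE HYPOTHESES

We give three conditions on the data, each of which implies (A3). They concern $u\in U(t)$ and states in $X(t)$. None restricts the way in which $\bar x$ meets the singular set of $F$.

**(V1)** For some $\vartheta>0$, all $w\in F(t,x,u)$ and all $w'\in F(t,x',u)$,
$$(w-w')\cdot(x-x')\le\kappa(t,u)|x-x'|^2-\vartheta\,|w-w'|\,|x-x'| .$$

With $\vartheta=0$ this would be the one-sided Lipschitz condition, and for $n=1$ the two conditions are equivalent after doubling $\kappa$. The last term is the one that defines the $\delta$-monotone maps of [17].

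The other two conditions concern systems

$$F(t,x,u)=f(t,x,u)-\sum_{j=1}^q b_j(x)\,\beta_j(t,h_j(x),u). \tag{6.1}$$

We assume that $f$ is measurable and $\kappa(t,u)$-Lipschitz in $x$, and that $b_j$ and $\nabla h_j$ are locally Lipschitz. Each $\beta_j(t,\cdot,u)$ is an *arbitrary* nondecreasing real function with its jumps filled in, bounded by $\kappa(t,u)$ on $h_j(X(t))$. The graph of $\beta_j$ is measurable. Put $\Gamma_{jl}=\nabla h_j\cdot b_l$.

**(V2)** $F$ has the form (6.1), the $b_j$ are constant unit vectors, and $h_j(x)=b_j\cdot x$. The $b_j$ need not be linearly independent.

**(V3)** $F$ has the form (6.1), and $\Gamma_{jj}>\sum_{l\ne j}|\Gamma_{jl}|$ on $\bigcup_tX(t)$ for each $j$.

**Proposition 6.1.** *Assume* (A2). *If $F$ or $-F$ satisfies* (V1), (V2) *or* (V3), *then* (A3) *holds. In the last two cases* (A4) *holds as well.*

For example, (V2) covers dry friction along finitely many fixed directions, with controlled coefficients. After rescaling the $b_j$, (V3) covers cascades of tanks with square-root outflow. The case of $-F$ covers $\dot x=(x^+)^\alpha-u$, whose trajectories are not unique.

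*Proof.* Hypotheses (A3) and (A4) are unaffected by reversal of time, so it suffices to treat $F$.

Let $u,x,y$ be as in (A3), with $\delta\le1$, and put $e=\|x-y\|_\infty$. We may assume that $e>0$. Write $k(t)=\kappa(t,u(t))$, so that $\int k\le1+\int\bar\kappa$.

By (A2) and the existence theorem of [13], there is a solution $\tilde x$ for $u$ with $\tilde x(0)=x(0)$, defined until it reaches the boundary of $X(t)$. Put $z=x-\tilde x$. We shall prove that $|z|\le Le$, with $L$ independent of $u,x,y$ and $\delta$. If $(1+2L)\delta<R$, the boundary is then never reached, and (A3) follows. Constants below depend only on the data.

*Case* (V1). When $|z|\ge(1+1/\vartheta)e$, we have $e/\vartheta\le|y-\tilde x|\le2|z|$. Hence

$$z\cdot\dot z\le k|y-\tilde x|^2-\vartheta|\dot z||y-\tilde x|+e|\dot z|\le4k|z|^2 .$$

It follows that $|z|\le(1+1/\vartheta)\,e\exp(4\int k)$.

In the remaining cases, choose measurable selections of the $\beta_j$ representing $\dot x$ and $\dot{\tilde x}$, and let $\omega_j$ be their differences. Then

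$$\dot z=-\sum_jb_j(\tilde x)\,\omega_j+O\big(k(|z|+e)\big),\qquad\omega_j\,\big(h_j(y)-h_j(\tilde x)\big)\ge0 . \tag{6.2}$$

*Case* (V2). We use a Lyapunov function of the kind employed for the polyhedral play operator [18]. Let $S$ range over the intersections of the hyperplanes $b_j^\perp$, including $S=\mathbb R^n$. Let $Q_S$ be the orthogonal projection onto $S$, and let $\sigma$ be the least nonzero value of $|Q_Sb_j|$. Define

$$c_0=0,\qquad\sigma^2(c_{l+1}-c_l)=(\sqrt{c_l}+2)^2,\qquad V(z)=\max_S\big\{|Q_Sz|^2+c_{\operatorname{codim}S}\,e^2\big\}.$$

Suppose that $S$, of codimension $l$, attains the maximum. Comparison with $\mathbb R^n$ gives $|z-Q_Sz|\le\sqrt{c_l}\,e$. Therefore

$$|(y-\tilde x)-Q_Sz|\le(\sqrt{c_l}+1)e .$$

If $Q_Sb_j\ne0$, comparison with $S\cap b_j^\perp$ gives

$$\frac{(b_j\cdot Q_Sz)^2}{|Q_Sb_j|^2}\ge(c_{l+1}-c_l)e^2,\qquad\text{whence}\qquad|b_j\cdot Q_Sz|\ge(\sqrt{c_l}+2)e .$$

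So $b_j\cdot(y-\tilde x)$ is nonzero and has the sign of $b_j\cdot Q_Sz$. By (6.2), $\omega_j\,b_j\cdot Q_Sz\ge0$. This inequality is trivial when $Q_Sb_j=0$.

At a.e. $t$, for any maximizing $S$, we now have

$$\frac d{dt}V(z)=2Q_Sz\cdot\dot z\le O\big(k(V(z)+e^2)\big).$$

Since $V(0)\le c_ne^2$, Gronwall's inequality gives $|z|^2\le V(z)=O(e^2)$.

*Case* (V3). The argument follows the contraction estimate of [14]. Put

$$\eta_j(t)=\int_0^t\omega_j,\qquad a=\max_j|\eta_j|,\qquad Y(t)=e+\int_0^tk\,(|z|+a+e).$$

By (6.2), the derivative of $h_j(x)-h_j(\tilde x)$ is $-\sum_l\Gamma_{jl}(\tilde x)\omega_l+O(k(|z|+e))$. The derivatives of $b_j(\tilde x)$ and $\Gamma_{jl}(\tilde x)$ are $O(k)$. Integration by parts gives

$$z=-\sum_jb_j(\tilde x)\eta_j+O(Y),\qquad h_j(y)-h_j(\tilde x)=-\sum_l\Gamma_{jl}(\tilde x)\eta_l+O(Y).$$

By (V3) and compactness, there is a constant $c$ with the following property. If $|\eta_j|=a>cY$, then $h_j(y)-h_j(\tilde x)$ is nonzero and has sign opposite to $\eta_j$. In that event $\omega_j\eta_j\le0$, by (6.2).

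Thus $\dot a\le0$ a.e. on $\{a>cY\}$. As $a(0)=0$ and $Y$ is nondecreasing, we conclude that $a\le cY$. Hence $|z|+a=O(Y)$, and Gronwall's inequality gives $Y=O(e)$.

*Verification of* (A4). Let $(u_i,x_i)$ be as in (A4), and put $E_i=\{u_i=\bar u\}$. The integral of $|\dot x_i-\dot{\bar x}|$ outside $E_i$ is at most $d(u_i,\bar u)$.

Let $\omega_i=(\omega_{ij})$ be the differences between the selections of the $\beta_j$ for $x_i$ and for $\bar x$. Put $\psi_{ij}=h_j(x_i)-h_j(\bar x)$. On $E_i$ we have $|\omega_{ij}|\le2\bar\kappa$ and

$$\dot x_i-\dot{\bar x}=-\sum_jb_j(\bar x)\omega_{ij}+o(1)\bar\kappa,\qquad\dot\psi_i=-\Gamma(\bar x)\omega_i+o(1)\bar\kappa, \tag{6.3}$$

where the $o(1)$ terms are uniform in $t$.

The positive and negative parts of $\psi_{ij}$ tend to zero uniformly and have uniformly integrable derivatives. These derivatives therefore tend to zero weakly in $L^1$. Also, $\dot\psi_{ij}=0$ a.e. on $\{\psi_{ij}=0\}$.

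Let $\omega_j^\pm(t)$ be the right and left limits of $\beta_j(t,\cdot,\bar u(t))$ at $h_j(\bar x(t))$, minus the selection for $\bar x$. On $E_i\cap\{\pm\psi_{ij}>0\}$, the difference $\omega_{ij}-\omega_j^\pm$ tends to zero pointwise. The functions $\omega_j^\pm/\bar\kappa$ are bounded. Dominated convergence and the weak convergence just noted show that

$$\int_{E_i}\bar\kappa^{-1}\,\omega_i\cdot D\dot\psi_i\,dt\to0 \tag{6.4}$$

for every bounded measurable diagonal matrix function $D$.

Under (V2), take $D$ to be the identity. Then $\omega\cdot D\Gamma\omega=|\sum_jb_j\omega_j|^2$.

Under (V3), the matrix with diagonal entries $\Gamma_{jj}$ and off-diagonal entries $-|\Gamma_{jl}|$ is a nonsingular $M$-matrix. Its product with a suitable positive diagonal matrix $D$ on the left has positive definite symmetric part [2, Chapter 6, Theorem 2.3]. The same is then true of $D\Gamma$. By compactness, we can take $D(t)$ piecewise constant with $\omega\cdot D\Gamma(\bar x)\omega\ge c'|\omega|^2$ for some $c'>0$.

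In both cases (6.3) and (6.4) give

$$\int_{E_i}\bar\kappa^{-1}\Big|\sum_jb_j(\bar x)\omega_{ij}\Big|^2dt\to0 .$$

The Cauchy–Schwarz inequality and (6.3) now yield (A4). ∎

To see what condition (ii) says, take $F=f-b(x)\beta(h(x))$, with $f$ and $b$ continuously differentiable in $x$ and $\nabla h\cdot b\ne0$. By a change of coordinates, the normals $(\xi,p)$ to the graph at $(x,f-bv)$ are given by

$$\xi=-\nabla_x\big[p\cdot(f-bv)\big]+\sigma\nabla h,\qquad(\sigma,-p\cdot b)\in N_{\operatorname{graph}\beta}(h(x),v), \tag{6.5}$$

with $v$ held fixed in the differentiation. Monotonicity gives $\sigma\,p\cdot b\ge0$.

So $\zeta$ is a multiple of $\nabla h$, whose sign agrees with that of $P\cdot b$ when the latter is nonzero. It vanishes where $\beta$ is locally Lipschitz. Moreover, $p\cdot b=0$ a.e. at times when the selected point of the graph of $\beta$ lies on a $C^1$ piece with vertical tangent. This includes sliding in the interior of a jump.

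For autonomous problems one more condition is available.

**Corollary 6.2.** *Assume* (A1) *and* (A2), *and let $F$ or $-F$ satisfy* (V2) *or* (V3). *Suppose that $F$, $U$ and $g$ do not depend on $t$, that $I=[0,1]$, and that $(\bar u,\bar x)$ is a global solution. Then there are multipliers satisfying* (3.1) *and* (ii)–(iv), *with $W(t)=\{\dot{\bar x}(t)\}$, and a constant $H$, such that*

$$p(t)\cdot\dot{\bar x}(t)=H\ \text{ a.e.},\qquad\lambda+\int\mu+|P(0)|+|P(1)|+|H|>0 .$$

*Proof.* Introduce a control $a\in[\tfrac12,\tfrac32]$, and consider

$$(\dot x,\dot x_0)\in aF(x,u)\times\{a\},\qquad x_0(0)=0,\quad x_0(1)=1 .$$

A change of time shows that $(\bar u,\bar x)$, with $a=1$ and $x_0(t)=t$, solves the new problem. The new system is of the same type, with $3\kappa$ for $\kappa$, so Theorem 3.1 applies.

Its normals $(\xi,\xi_0,p,p_0)$ satisfy $\xi_0=0$, and $(\xi/a,p)$ is a normal for the original system. Hence the costate of $x_0$ is a constant $-H$, and (ii) and (iii) reduce to the original conditions. Taking $a=1$ gives (iv). Taking $u=\bar u(t)$ gives $(a-1)(p\cdot\dot{\bar x}-H)\le0$ for all $a\in[\tfrac12,\tfrac32]$. ∎

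## 7. TWO EXAMPLES

The term $\zeta$ cannot be omitted, even when the dynamics are continuous and there is no state constraint.

**Example 7.1.** Minimize $\int_0^1u\,dt$ subject to

$$\dot x=u-\beta(x),\qquad\beta(x)=\operatorname{sgn}(x)|x|^{1/2},\qquad0\le u\le1,\qquad x(0)=\tfrac1{64},\quad x(1)=\tfrac1{16}.$$

With the cost appended as a state, this system satisfies (V2).

The cost is a constant plus $\int\beta(x)\,dt$, so the pointwise smallest admissible trajectory is optimal. It drains with $u=0$ until $t=\frac14$ and stays at zero until some $t_*\in[\frac{11}{12},1)$. It then fills with $u=1$.

By (6.5), $p=0$ a.e. on $(\frac14,t_*)$. On the other two intervals, $\dot p=p/(2\sqrt{\bar x})$. On the first, this gives $p(t)=p(0)/(1-4t)$, so $p=0$ by boundedness. On the last, the coefficient is integrable, and the maximum condition gives $p\ge\lambda$.

If $p(t_*+)=0$, all multipliers therefore vanish, contrary to (i). So $p$ must jump at $t_*$.

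For the multipliers of Corollary 6.2, the expression $p\,\dot{\bar x}-\lambda\bar u$ is constant, and it vanishes on the middle interval. These multipliers are thus unique up to scaling: $\lambda=1$, and $p=1/(1-\sqrt{\bar x})$ on $(t_*,1]$.

Finally, the linear rate in (A3) is best possible.

**Proposition 7.2.** *Let $\omega\ge0$ satisfy $\omega(e)/e\to\infty$ as $e\downarrow0$. There is a problem $(P)$ in $\mathbb R^2$, with an autonomous, continuous, one-sided Lipschitz vector field, which satisfies* (A1), (A2) *and* (A4), *and satisfies* (A3) *with $\omega(\|x-y\|_\infty)$ in place of $L\|x-y\|_\infty$, but whose solution has no multipliers as in Theorem 3.1.*

*Proof.* Choose a positive nonincreasing $C^1$ function $\varrho$ on $(0,\infty)$ such that $|s\varrho'(s)|\le1$ and, as $s\downarrow0$,

$$\varrho(s)\to\infty,\qquad s\varrho(s)=o(\omega(s)).$$

A sufficiently slowly increasing function of $\log(1/s)$ will do. Let $Q$ be rotation through a right angle, and put $f(x)=\varrho(|x|)Qx$, $f(0)=0$. For $x\ne0$,

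$$Df(x)=\varrho(|x|)Q+E(x),\qquad|E(x)|\le1 . \tag{7.1}$$

Integration along segments gives $(f(x)-f(y))\cdot(x-y)\le|x-y|^2$. It also gives, for $|x-y|\le e$,

$$|f(x)-f(y)|\le2\int_0^e(\varrho+1)\,ds\le2e(\varrho(e)+2).$$

Suppose that $\dot x=f(y)$ and $\|x-y\|_\infty=e>0$. By these two inequalities, the trajectory with $\tilde x(0)=x(0)$ satisfies

$$\|\tilde x-x\|_\infty\le4e(\varrho(e)+2)\le\omega(e)$$

when $e$ is small. Hypothesis (A4) follows from continuity of $f$.

Minimize the first component of $x(1)$, subject to $\dot x=f(x)$ and $x(0)=0$, with $U(t)=\{0\}$ and $I=\emptyset$. The only admissible trajectory is $\bar x=0$. Suppose that multipliers exist. Then $\mu=0$, and (iii) gives $|P(1)|=\lambda$.

By (7.1), a normal $(\xi,p)$ to the graph of $f$ over $y\ne0$ satisfies

$$|\xi|\ge(\varrho(|y|)-1)|p|,\qquad|\xi\cdot p|\le|p|^2 .$$

A regular normal over $y=0$ has $p=0$, because $|f(y)|/|y|\to\infty$ and $f(y)$ takes every direction. Hence every limiting normal over $0$ has $p=0$. It follows that $\Lambda(t,p)$ is empty for $p\ne0$, and that $\Lambda^\infty(t,p)$ is orthogonal to $p$.

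Condition (ii) now forces $p(t)=0$ a.e. By (3.1),

$$|P(s)|^2=|P(0)|^2+2\int_0^{\tau(s)}p\cdot\xi\,dt+2\int_0^sP\cdot\zeta\,ds'=|P(0)|^2 .$$

So $P\equiv0$ and $\lambda=0$, contradicting (i). ∎

In particular, $\vartheta=0$ cannot be allowed in (V1).
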